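# Weakly Contracting Systems with Random Inputs Converge Linear-Exponentially in Every Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that linear-exponential convergence is the typical behavior of weakly contracting dynamics, in every norm and with constants polynomial in the dimension. This behavior is known for systems that are also strongly contracting near an equilibrium. We replace that hypothesis by a small random constant input. First, we consider any m-accretive operator on any $n$-dimensional normed space. We prove that a perturbation of size $\sigma$ yields an error bound with constant $c$ at any equilibrium of norm at most $R$, except with probability $O(n^5\log(2n)\,cR/\sigma)$. Then, we deduce that all trajectories converge linear-exponentially at explicit polynomial rates. This step uses a damping condition that excludes rotations and is automatic for Lipschitz fields in the $\ell_1$ and $\ell_\infty$ norms. For Euclidean norms we also prove entrainment to periodic forcing. Finally, we apply the results to the positive firing-rate competitive network with an arbitrary dictionary, to asymmetric networks, and to stochastic games.

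## 1. Introduction

A system is weakly contracting if the distance between two trajectories never increases. Such systems appear in sparse reconstruction, flow networks, excitatory-inhibitory circuits and dynamic programming. The relevant norm may be a weighted Euclidean norm, the $\ell_1$ or $\ell_\infty$ norm, or the span seminorm. In this paper we ask how fast these systems converge when nothing else is known about them.

Strongly contracting systems converge exponentially to a unique equilibrium and entrain to periodic forcing [3]. Weakly contracting systems obey only a dichotomy: either an equilibrium exists or all trajectories are unbounded [4]. For averaged nonexpansive dynamics the speed decays like $t^{-1/2}$ [5, 6], but the distance to the equilibrium can decay arbitrarily slowly.

Centorrino, Gokhale, Davydov, Russo and Bullo [1] found an intermediate regime in their positive firing-rate competitive network (PFCN). They proved that a weakly contracting system that is strongly contracting near an equilibrium converges *linear-exponentially*: the error decreases linearly and then exponentially. They verified the local hypothesis for the PFCN when the dictionary has the restricted isometry property (RIP) and the vector field is differentiable at the equilibrium. The bound was sharpened in [2]. In both works the local hypothesis must be checked for each system, and the constants depend on the radius of the contracting neighborhood, which can be arbitrarily small.

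We remove both limitations by perturbing the input, as in smoothed analysis [7]. The closest earlier results are of two kinds. For Euclidean norms, the map from inputs to equilibria is monotone, so it is differentiable almost everywhere and locally of bounded variation [8, 9, 10]. Anagnostides and Sandholm proved a polynomial error bound for randomly perturbed matrix games [11], and random tilts are used in [12] to find stationary points of stochastic convex problems. For non-Euclidean norms, generic uniqueness of the bias of a stochastic game is studied, without rates, in [13] and, through accretive operators, in [14]. Loff and Skomra gave smoothed polynomial bounds for policy and value iteration in deterministic games [15, 16]. We know of no bound polynomial in the dimension for general weakly contracting systems, even in the $\ell_\infty$ norm.

The Euclidean theory does not transfer to other norms. In $\ell_\infty$, the weakly contracting field $(0,|x_1|-x_2)$ has a non-convex set of equilibria. Moreover, the matrix $\left[\begin{smallmatrix}1&-1\\0&1/2\end{smallmatrix}\right]$ is accretive and its inverse is not, so the map from inputs to equilibria loses its monotonicity.

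Our contributions are the following.

(i) We prove a smoothed error bound for all m-accretive operators in all norms (Theorem 3.1). This is our main result. Its constant is polynomial in $n$ and independent of the norm.

(ii) We deduce linear-exponential convergence at polynomial rates with no local hypothesis (Theorem 3.2), and a dichotomy valid for almost every input (Theorem 3.3).

(iii) For Euclidean norms, we prove that a random constant input produces entrainment to periodic forcing at a polynomial rate (Theorem 3.4).

(iv) We apply these results to the PFCN without RIP, to asymmetric networks, and to stochastic games.

Section 2 collects preliminaries and Section 3 states the results. Section 4 examines their sharpness, Section 5 contains the main proofs, and Section 6 concludes. Three instrumental lemmas are proved in the appendices.

## 2. Mathematical Preliminaries

### 2.1 Notation

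Throughout, $\|\cdot\|$ is an arbitrary norm on $\mathbb R^n$ and also denotes the induced matrix norm. We write $B(x,r)$ for an open ball and $\bar B_r$ for the closed ball centered at the origin. Lebesgue outer measure is $\operatorname{vol}$, and $\operatorname{avg}_E w$ is the mean of $w$ on $E$. A map is *nonexpansive* if it is $1$-Lipschitz. We use the area formula: if $F:\mathbb R^n\to\mathbb R^n$ is Lipschitz and $\Omega$ is measurable, then $\operatorname{vol}F(\Omega)\le\int_\Omega|\det DF|$, with equality when $F$ is injective.

### 2.2 Contraction Theory for Dynamical Systems

Consider
$$\dot x=f(x)+b, \tag{1}$$
with $f:\mathbb R^n\to\mathbb R^n$ locally Lipschitz and $b$ constant. Let $\mu(M)=\lim_{h\downarrow0}(\|I+hM\|-1)/h$ be the logarithmic norm. The field $f$ is *weakly contracting* if $\mu(Df(x))\le0$ almost everywhere (a.e.). The flow of (1) is then nonexpansive for every $b$.

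**Definition 1 (Damped field).** For $h>0$, the field $f$ is *$h$-damped* if $x\mapsto x+hf(x)$ is nonexpansive.

Damped fields are weakly contracting. Conversely, in a diagonally weighted $\ell_1$ or $\ell_\infty$ norm, every weakly contracting $L$-Lipschitz field is $(1/L)$-damped. Indeed, in these norms $\|I+hM\|=1+h\mu(M)$ whenever $h\max_i|M_{ii}|\le1$.

**Lemma 2.1 (Asymptotic regularity; [5], [6, Theorem 1 and (13)]).** Let $S$ be nonexpansive with a fixed point $x^\star$. If $x_{k+1}=(1-\alpha)x_k+\alpha S(x_k)$ with $0<\alpha<1$, then
$$\|x_k-S(x_k)\|\le\frac{2\|x_0-x^\star\|}{\sqrt{\pi k\alpha(1-\alpha)}}.$$

### 2.3 Accretive Operators

A set-valued map $A$ on $\mathbb R^n$ is *accretive* if
$$\|x-x'\|\le\|x-x'+t(b-b')\|\quad\text{for all } t\ge0,\ b\in A(x),\ b'\in A(x'). \tag{2}$$
It is *m-accretive* if, in addition, $I+tA$ is onto for every $t>0$. Its graph is then closed. If $f$ is weakly contracting, then $-f$ is m-accretive: (2) follows from the mean value theorem, and the strongly contracting field $y-x+tf(x)$ has an equilibrium for every $y$ [3].

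We call a norm *Euclidean* if it comes from an inner product. In that case, every set of pairs $(x,b)$ with $\langle x-x',b-b'\rangle\ge0$ lies in the graph of an m-accretive operator [8].

## 3. Main Results

We make the following assumption on the input.

**Assumption 1.** The input $b$ is uniformly distributed on a compact convex set $K$ that contains a ball of radius $\sigma>0$.

**Informal statement.** If a damped system with a random input has an equilibrium of norm at most $R$, then, outside an event of small probability, this equilibrium attracts all trajectories linear-exponentially. The time constant is polynomial in $n$ and $R/\sigma$, whatever the norm.

### 3.1 An Error Bound in Every Norm

**Definition 2 (Degenerate input).** Let $c,R>0$. An input $b$ is *$(c,R)$-degenerate* for $A$ if there are $x,x',b'$ with
$$\|x\|\le R,\qquad b\in A(x),\qquad b'\in A(x'),\qquad \|b'-b\|<c\min\{\|x'-x\|,R\}.$$

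The degenerate inputs form a countable union of compact sets, hence a measurable set. For $A=-f$, if $b$ is not degenerate and (1) has an equilibrium $x^\star\in\bar B_R$, then
$$\|f(x)+b\|\ge c\min\{\|x-x^\star\|,R\}\quad\text{for all }x\in\mathbb R^n. \tag{3}$$
In particular, $x^\star$ is the only equilibrium.

**Theorem 3.1 (Smoothed error bound).** Let $A$ be m-accretive with respect to any norm on $\mathbb R^n$. Under Assumption 1, for all $c,R>0$,
$$\mathbb P\big(b\text{ is }(c,R)\text{-degenerate}\big)\le C_n\frac{cR}{\sigma},\qquad C_n:=2^{19}n^5\log_2(8n).$$

The proof is given in the Methods section. No smoothness or Lipschitz bound is assumed, and equilibria need not exist for all $b\in K$.

**Remark 1.** By averaging, the theorem holds for mixtures of such uniform laws, with $1/\sigma$ replaced by its mean. This includes nondegenerate Gaussian laws, which are mixtures of uniform laws on ellipsoids.

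### 3.2 Convergence Analysis

Given $R>0$ and a failure probability $p\in(0,1)$, set
$$c:=\frac{p\sigma}{C_nR}. \tag{4}$$

**Theorem 3.2 (Linear-exponential convergence).** Let $f$ be $h$-damped, let Assumption 1 hold, and put $t_{1/2}:=6/(hc^2)$. With probability at least $1-p$, the following holds. If (1) has an equilibrium $x^\star\in\bar B_R$, then it has no other equilibrium, and along every trajectory $d(t):=\|x(t)-x^\star\|$ satisfies
$$d(t)\le\begin{cases}d(0)+\dfrac R2-\dfrac{R\,t}{2t_{1/2}},& t\le t_{\rm cross},\\[2mm] 2\min\{d(0),R\}\;2^{-(t-t_{\rm cross})/t_{1/2}},& t>t_{\rm cross},\end{cases} \tag{5}$$
where $t_{\rm cross}:=\lceil 2\max\{d(0)-R,0\}/R\rceil\,t_{1/2}$. On the same event, (5) holds for the iteration $x_{k+1}=x_k+\frac h2(f(x_k)+b)$, with $k$ in place of $t$ and $\lceil21/(hc)^2\rceil$ in place of $t_{1/2}$.

The proof, in Section 5.2, derives (5) from (3) alone. It therefore also gives the following refinement of the dichotomy in [4].

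**Theorem 3.3 (Dichotomy for almost every input).** Let $f$ be weakly contracting. For almost every $b\in\mathbb R^n$, one of the following holds:

(i) $\inf_x\|f(x)+b\|>0$;

(ii) system (1) has a unique equilibrium, and (3) holds for some $c,R>0$. If $f$ is damped, all trajectories then converge linear-exponentially.

*Proof.* For each integer $R\ge1$, Theorem 3.1 shows that the inputs that are $(c,R)$-degenerate for every $c>0$ form a null set. Hence (ii) holds for almost every $b$ in $E:=-f(\mathbb R^n)$. Since (i) holds outside $\overline E$, it remains to show that $\overline E\setminus E$ is null.

Let $b\in\overline E\setminus E$ and $-f(x_k)\to b$. Then $\|x_k\|\to\infty$, and we may assume $x_k/\|x_k\|\to v$. Apply (2) to $x_k$ and a fixed $x$ with $t=\|x_k\|$, divide by $\|x_k\|$, and pass to the limit. This gives $\|v+b+f(x)\|\ge1$ for all $x$. So the ball $B(b+v,1)$, which has $b$ on its boundary, misses $\overline E$. Thus $b$ is not a density point of $\overline E$, and Lebesgue's density theorem applies. ∎

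Next, we consider periodic forcing. For gradient flows of convex functions, convergence to a periodic solution, without a rate, goes back to [17].

**Theorem 3.4 (Entrainment).** Let the norm be Euclidean and let Assumption 1 hold. Let $f(t,x)$ be continuous, $\tau$-periodic in $t$, and $h$-damped in $x$ for every $t$. Suppose that $\dot x=f(t,x)+b$ has a $\tau$-periodic solution for every $b\in K+\bar B_\sigma$, and that for $b\in K$ it has one, $x^\star$, whose time average lies in $\bar B_R$. Put
$$\Lambda:=\frac1c+\tau+\tau\sqrt{\frac2{hc}},\qquad T:=\tau\Big\lceil\frac{13\Lambda}{\tau}\Big\rceil\le14\Lambda.$$
With probability at least $1-p$, for every solution and every $t\ge0$, the distance $d(t):=\|x(t)-x^\star(t)\|$ satisfies
$$d(t+T)\le d(t)-\frac h{8T}\min\{d(t),R\}. \tag{6}$$

The proof is in Section 5.3.

### 3.3 Firing-Rate Networks and Stochastic Games

Consider the network
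$$\dot x=-x+\Psi(Wx+v(t)+b), \tag{7}$$
where $\Psi$ acts entrywise and has slopes in $[0,1]$. The variable $z=Wx+b$ solves
$$\dot z=-z+W\Psi(z+v(t))+b, \tag{8}$$
in which $b$ is additive. Convergence passes from $z$ to $x$, since two solutions satisfy
$$\|x(t)-x^\star(t)\|_2\le e^{-t}\|x(0)-x^\star(0)\|_2+\int_0^te^{s-t}\|z(s)-z^\star(s)\|_2\,ds. \tag{9}$$

The PFCN of [1], with one threshold $\lambda_i$ per neuron, is (7) with $\Psi=\operatorname{ReLU}$, $W=I-\Phi^\top\Phi$, $v=\Phi^\top u$ and $b=-\lambda$. For constant $u$, its equilibria minimize $\frac12\|u-\Phi x\|_2^2+\lambda^\top x$ over $x\ge0$.

**Corollary 3.5 (The PFCN with an arbitrary dictionary).** Let $\Phi\in\mathbb R^{m\times n}$ have unit-norm columns. Let $u$ be continuous and $\tau$-periodic, possibly constant, with $\|u(t)\|_2\le U$. Let the $\lambda_i$ be independent and uniform on $[\bar\lambda-\delta,\bar\lambda+\delta]$, where $0<\delta\le\bar\lambda/3$. With probability at least $1-p$, the PFCN has a unique $\tau$-periodic solution $x^\star$. Moreover, for every solution and every $\eta\in(0,1)$,
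$$\|x(t)-x^\star(t)\|_2\le\eta\bar\lambda\quad\text{for}\quad t\ge\Theta\cdot\Big(1+\frac{\|x(0)-x^\star(0)\|_2}{\bar\lambda}+\ln\frac1\eta\Big),$$
where $\Theta$ is a fixed polynomial in $n$, $\tau$, $U/\bar\lambda$, $\bar\lambda/\delta$ and $1/p$.

*Proof.* Put $G=\Phi^\top\Phi$, $P=(I+G)^{-1}$ and $\kappa=1+\|G\|_2\le n+1$. We apply Theorem 3.4 to (8) with the norm $\|z\|^2=z^\top Pz$.

First, we check damping. For two states, let $a$ be the difference of the ReLU outputs and let $q=\Delta z-a$. Then $a^\top q\ge0$, and the difference of the vector fields is $\Delta f=-(q+Ga)$. Hence
$$-\Delta z^\top P\Delta f=q^\top Pq+a^\top PGa+a^\top q,\qquad\|\Delta f\|^2\le\kappa\,(q^\top Pq+a^\top PGa),$$
where the inequality follows from $\|Ga\|^2\le(\kappa-1)a^\top PGa$ and Cauchy–Schwarz. So the field is $h$-damped with $h=2/\kappa$.

Next, we find periodic solutions. Let $V=\frac12x^\top(I+G)x+\lambda^\top x$. The identity $\operatorname{ReLU}(y)^\top(y-\operatorname{ReLU}(y))=0$ gives $(x+\dot x)^\top(\dot x+Gx+\lambda-\Phi^\top u)=0$, that is,
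$$\dot V=-\|\dot x\|_2^2-\|\Phi x\|_2^2+u^\top\Phi(x+\dot x)-\lambda^\top x\le\frac{\kappa U^2}4-\lambda^\top x.$$
The nonnegative orthant is forward invariant. If all $\lambda_i>0$, large sublevel sets of $V$ in the orthant are therefore compact, convex and forward invariant. Brouwer's theorem gives a periodic solution, and its time average $\bar x\ge0$ satisfies $\lambda^\top\bar x\le\kappa U^2/4$.

Finally, $\|Wx\|\le\sqrt\kappa\|x\|_2$ and $\|z\|\le\|z\|_2\le\sqrt\kappa\|z\|$. So Theorem 3.4 applies with $\sigma=\delta/\sqrt\kappa$ and $R=\kappa^{3/2}U^2/\bar\lambda+2\bar\lambda\sqrt n$. Iterating (6) and using (9) gives the claim. ∎

The next two applications use non-Euclidean norms.

**Corollary 3.6 (Asymmetric networks).** In (7), let $v=0$ and $|\Psi_i|\le1$, and suppose that $\max\{W_{ii},0\}+\sum_{j\ne i}|W_{ij}|\le1$ for all $i$. Let $b$ be uniform on $\bar b+[-\sigma,\sigma]^n$. With probability at least $1-p$, system (8) has a unique equilibrium and satisfies (5) in the $\ell_\infty$ norm, with
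$$h=\frac1{1+\max_i|W_{ii}|},\qquad R=\|W\|_\infty+\|\bar b\|_\infty+\sigma.$$

*Proof.* For diagonal $D$ with entries in $[0,1]$, the matrix $(1-h)I+hWD$ has a nonnegative diagonal and absolute row sums at most $1$. So the field is $h$-damped. Brouwer's theorem gives an equilibrium in $\bar B_R$, and Theorem 3.2 applies. ∎

The Shapley operator $S:\mathbb R^n\to\mathbb R^n$ of a zero-sum stochastic game with $n\ge2$ states is order preserving and satisfies $S(v+t\mathbf 1)=S(v)+t\mathbf 1$. We use only these two properties, so moves may be simultaneous and action sets infinite. Write $\operatorname{sp}(v)=\max_iv_i-\min_iv_i$.

**Corollary 3.7 (Value iteration).** Let the state payments be perturbed by $b$, uniform on $[-\sigma,\sigma]^n$. With probability at least $1-p$, the following holds. If $S(v)+b=v+g\mathbf 1$ has a solution $(v,g)$ with $\operatorname{sp}(v)\le R$, then $v$ is unique up to additive constants. Moreover, the iteration $v_{k+1}=\frac12(v_k+S(v_k)+b)$, $v_0=0$, satisfies
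$$\operatorname{sp}(v_k-v)\le2R\cdot2^{-k/\lceil21/c^2\rceil}.$$

*Proof.* The map $S$ is nonexpansive on $\mathbb R^n/\mathbb R\mathbf 1$ with the norm $\operatorname{sp}$, so $S-I$ is $1$-damped. The image of $b$ in this space has density proportional to $\max\{2\sigma-\operatorname{sp},0\}$. This is a mixture of uniform laws on balls whose radius $r\in(0,2\sigma)$ has density proportional to $r^{n-1}$. Since $\mathbb E[1/r]=n/(2\sigma(n-1))\le1/\sigma$, Remark 1 and the proof of Theorem 3.2 give the claim. ∎

## 4. Examples

**The error bound.** In $\ell_\infty$, let $f_i(x)=-\operatorname{sign}(x_i)\max\{|x_i|-R/2,0\}$ and $K=[-\sigma,\sigma]^n$, with $cR\le\sigma\le R/2$. Almost surely, the equilibrium is $x_i^\star=b_i+\frac R2\operatorname{sign}(b_i)$. Replacing one coordinate by $-\frac R2\operatorname{sign}(b_i)$ gives a point at distance at least $R$ with speed $|b_i|$. So $b$ is degenerate with probability at least $1-(1-cR/\sigma)^n$. The linear dependence on $cR/\sigma$ in Theorem 3.1 is therefore optimal, and no constant smaller than $n$ is possible.

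**The convergence time.** In the Euclidean plane $\mathbb C$, the field $f(x)=ix$ is weakly contracting, and no nonconstant trajectory of (1) converges. So damping cannot be dropped from Theorem 3.2. The field $f(x)=(e^{i\varphi}-1)x$, $0<\varphi<\pi$, is $1$-damped. For $K=\bar B_\sigma$, its equilibria have norm at most $R=\sigma/|e^{i\varphi}-1|$, and its decay rate is exactly $\sigma^2/(2R^2)$. So the quadratic dependence of $t_{1/2}$ on $R/\sigma$ is optimal.

**Local strong contraction.** Let $E\subset\mathbb R$ and its complement both meet every interval in positive measure, and let $f(x)=-\int_0^x\mathbf 1_E$. This field is $1$-damped and is strongly contracting on no interval. The hypothesis of [1] fails for every input, while Theorem 3.2 applies.

## 5. Methods

The proof of Theorem 3.1 studies a rescaled resolvent $Q$ of $A$. A volume argument shows that $DQ$ is small on average. A degenerate input produces two points between which $Q$ is almost isometric. We show that such a pair forces a local average of $\|DQ\|$ to be large, either at the first point or throughout a ball that nearly touches it. The relative gap is $O(1/n)$, so enlarging these balls to cover the first points costs only a constant factor in volume.

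**Lemma 5.1 (Volume estimates).** Suppose that, for any two points, the increments of $Q:\mathbb R^n\to\mathbb R^n$ satisfy
$$\|\Delta Q\|\le\|\Delta Q+\gamma(\Delta y-\Delta Q)\|\quad\text{for all }\gamma\ge0. \tag{10}$$
Then $Q$ is nonexpansive, and:

(i) $\operatorname{vol}((I-Q)(Y))\le\operatorname{vol}Y$ for every set $Y$;

(ii) $\int_\Omega\|DQ\|\le\frac{8n}s\operatorname{vol}((I+sQ)(\Omega))$ for every measurable $\Omega$ and every $s>0$.

*Proof.* The choice $\gamma=1$ gives nonexpansiveness. Wherever $DQ$ exists, it satisfies the hypothesis of Lemma A.1. So $|\det(I-DQ)|\le1$ a.e., and (i) follows from the area formula applied to measurable supersets of $Y$.

If $\Delta y+s\Delta Q=0$, then (10) with $\gamma=1/(1+s)$ gives $\Delta Q=0$, hence $\Delta y=0$. So $I+sQ$ is injective. Now (ii) follows from Lemma A.1 and the area formula. ∎

**Lemma 5.2 (Almost isometric pairs are rare).** Let $Q$ be nonexpansive, $\rho>0$ and $\theta=1/(4n)$. Suppose that every $y$ in a set $Y$ satisfies $\|Q(y)\|\le\rho$ and has a partner $y'$ with
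$$\ell:=\|y'-y\|\le\rho,\qquad\|Q(y')-Q(y)\|>(1-\theta)\ell. \tag{11}$$
Let $\Omega$ be a compact set containing every $v$ with $\operatorname{dist}(v,Y)\le6n\rho$ and $\|Q(v)\|\le2\rho$. Then
$$\operatorname{vol}Y\le768\,n^2\log_2(8n)\int_\Omega\|DQ\|.$$

*Proof.* Let $w=\|DQ\|\mathbf 1_\Omega$ and $\alpha=1/(64n^2)$. Define
$$\mathcal Mw(y):=\sup_{j\in\mathbb Z}\ \frac1{2^{j-1}}\int_{2^{j-1}}^{2^j}\operatorname{avg}_{B(y,r)}w\;dr,\qquad H:=\{\mathcal Mw>\alpha\}. \tag{12}$$
By Lemma B.1, $\operatorname{vol}H\le256\,n^2\log_2(8n)\int w$. We claim that
$$B\big(y',(1-2\theta)\ell\big)\subset H\quad\text{for every }y\in Y\setminus H. \tag{13}$$
We prove this with the classical pointwise estimate of a function by the maximal function of its gradient (see [18]), using balls of radius about $n\ell$.

Suppose that some $z$ in the ball in (13) lies outside $H$. Let $g(v)=\min\{\|Q(v)-Q(y)\|,\rho\}$. Then $g(y)=0$, while (11) and nonexpansiveness give $g(z)>\theta\ell$. Note that $\ell>0$ and $\|z-y\|<2\ell$. Choose $r=2^j\in[2n\ell,4n\ell)$.

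The balls $B(y,r)$ and $B(z,r)$ lie within distance $6n\rho$ of $y$. The function $g$ is locally constant where $\|Q\|>2\rho$. Hence $|Dg(v)\xi|\le w(v)\|\xi\|$ for all $\xi$ and a.e. $v$ in these balls. Let $a\in\{y,z\}$. Integrating along almost every ray from $a$, and using $a\notin H$, we obtain
$$\operatorname{avg}_{B(a,r)}|g-g(a)|\le\int_0^r\operatorname{avg}_{B(a,t)}w\;dt\le\sum_{i\le j}2^{i-1}\alpha=r\alpha.$$
Both balls contain $B^*=B(\frac{y+z}2,r-\ell)$, which occupies a fraction at least $(1-\frac1{2n})^n\ge\frac12$ of each. Therefore
$$g(z)-g(y)\le\operatorname{avg}_{B^*}|g-g(z)|+\operatorname{avg}_{B^*}|g-g(y)|\le4r\alpha<\theta\ell.$$
This contradiction proves (13).

Dilate the balls in (13) about their centers by any factor larger than $(1-2\theta)^{-1}$. The dilated balls cover $Y\setminus H$. By Lemma C.1,
$$\operatorname{vol}(Y\setminus H)\le(1-2\theta)^{-n}\operatorname{vol}H\le2\operatorname{vol}H.$$
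Thus $\operatorname{vol}Y\le3\operatorname{vol}H$. ∎

### 5.1 Proof of Theorem 3.1

We may assume $C_ncR\le\sigma$. Subtracting the same vector from $A$ and from $K$, we may also assume $\bar B_\sigma\subset K$. By convexity, $K+\bar B_r\subset(1+r/\sigma)K$ for all $r>0$. Set
$$\theta=\frac1{4n},\qquad\varepsilon=4nc,\qquad\rho=\varepsilon R,\qquad s=\frac\sigma{4n\rho}.$$
For each $y$ there is a unique $x$ with $y-\varepsilon x\in A(x)$, and we define $Q(y)=\varepsilon x$. Inequality (2) shows that $Q$ satisfies (10).

Let $\mathcal D$ be the set of degenerate inputs in $K$. For $b\in\mathcal D$, take $x,x',b'$ as in Definition 2, and put $y=b+\varepsilon x$ and $\hat y=b'+\varepsilon x'$. Then $Q(y)=\varepsilon x$ and $Q(\hat y)=\varepsilon x'$. The set $Y$ of these points $y$ satisfies
$$(I-Q)(Y)=\mathcal D,\qquad Y\subset K+\bar B_\rho,\qquad\|Q\|\le\rho\text{ on }Y.$$

To check (11), let $d=\varepsilon\|x'-x\|$, $L=\|\hat y-y\|$ and $\ell=\min\{L,\rho\}$. Nonexpansiveness gives $d\le L$, so
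$$L\le d+\|b'-b\|<d+\theta\min\{d,\rho\}\le d+\theta\ell.$$
Let $y'$ be the point of the segment $[y,\hat y]$ at distance $\ell$ from $y$. Then
$$\|Q(y')-Q(y)\|\ge d-(L-\ell)>(1-\theta)\ell.$$

Hence Lemma 5.2 applies with $\Omega=\{v\in K+\bar B_{7n\rho}:\|Q(v)\|\le2\rho\}$. We have $7n\rho/\sigma\le28n^2/C_n\le\frac1{2n}$ and $2s\rho/\sigma=\frac1{2n}$. Therefore
$$(I+sQ)(\Omega)\subset K+\bar B_{(7n+2s)\rho}\subset\big(1+\tfrac1n\big)K.$$
Lemma 5.1(ii) now gives
$$\int_\Omega\|DQ\|\le\frac{8en}s\operatorname{vol}K=128e\,n^3\,\frac{cR}\sigma\operatorname{vol}K.$$
Finally, by Lemma 5.1(i) and Lemma 5.2,
$$\operatorname{vol}\mathcal D\le\operatorname{vol}Y\le768\cdot128e\;n^5\log_2(8n)\,\frac{cR}\sigma\operatorname{vol}K,$$
and $768\cdot128e<2^{19}$. ∎

### 5.2 Proof of Theorem 3.2

By Theorem 3.1 and (4), it suffices to derive (5) from (3). The map $S(x)=x+h(f(x)+b)$ is nonexpansive and fixes $x^\star$. With $\alpha=t/(hk)$, the iterates in Lemma 2.1 are the Euler approximations of (1) with step $t/k$. Letting $k\to\infty$ gives
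$$\|f(x(t))+b\|\le\frac{2d(0)}{\sqrt{\pi ht}}.$$
At $t=t_{1/2}$, the right side is at most $c\,d(0)/2$. So (3) gives $d(t_{1/2})\le d(0)/2$ whenever $d(0)\le R$.

For $d(0)>R$ we use the intermediate point argument of [1]. Let $\tilde x$ be the trajectory starting on the segment $[x^\star,x(0)]$ at distance $R$ from $x^\star$. Then
$$d(t_{1/2})\le\|x(t_{1/2})-\tilde x(t_{1/2})\|+\|\tilde x(t_{1/2})-x^\star\|\le d(0)-R+\frac R2.$$
Thus, for all $t\ge0$,
$$d(t+t_{1/2})\le d(t)-\tfrac12\min\{d(t),R\}.$$
The right side is increasing in $d(t)$, and $d$ is nonincreasing. Iterating gives (5).

For the discrete iteration, Lemma 2.1 with $\alpha=\frac12$ gives $\|f(x_k)+b\|\le4d(0)/(h\sqrt{\pi k})$. This is at most $c\,d(0)/2$ when $k\ge21/(hc)^2$, and the rest is unchanged. ∎

### 5.3 Proof of Theorem 3.4

In a Euclidean norm, damping reads $2\langle\Delta f,\Delta x\rangle\le-h\|\Delta f\|^2$. So two solutions whose inputs differ by $\Delta b$ satisfy
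$$\frac d{dt}\|\Delta x\|^2\le2\langle\Delta b,\Delta x\rangle-h\|\Delta f\|^2. \tag{14}$$
For two periodic solutions whose time averages differ by $\Delta X$, integration over a period gives
$$h\operatorname{avg}_{[0,\tau]}\|\Delta f\|^2\le2\langle\Delta b,\Delta X\rangle. \tag{15}$$
Hence the pairs (time average, input) lie in the graph of an m-accretive operator. By Theorem 3.1, with probability at least $1-p$ the input $b$ is not $(c,R)$-degenerate for this operator. Fix such a $b$.

Let $x$ be a solution, let $v=x-x^\star$, and suppose $0<d:=\|v(t_0)\|\le R$. Put $\beta=v(t_0)/(4\Lambda)$, so that $\|\beta\|\le cR/4<\sigma$. Let $x^\star+\zeta$ be a periodic solution for the input $b+\beta$. By nondegeneracy, the time average of $\zeta$ satisfies $\|\bar\zeta\|\le\|\beta\|/c$. Since $\dot\zeta=\Delta f+\beta$, inequality (15) gives
$$\|\zeta(t)\|\le\|\bar\zeta\|+\int_0^\tau\|\dot\zeta\|\le\Lambda\|\beta\|=\frac d4\quad\text{for all }t.$$

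Suppose that $\|v(t)-v(t_0)\|\le d/2$ on $[t_0,t_0+T]$. On this interval we then have $\langle\beta,\zeta-v\rangle\le-d^2/(16\Lambda)$. Integrating (14) for the solutions $x^\star+\zeta$ and $x$ gives
$$0\le\frac{25}{16}d^2-\frac{Td^2}{8\Lambda},$$
which contradicts $T\ge13\Lambda$.

So $v$ moves by more than $d/2$, and Cauchy–Schwarz gives $\int_{t_0}^{t_0+T}\|\dot v\|^2\ge d^2/(4T)$. Now (14) for $x$ and $x^\star$ yields $\|v(t_0+T)\|^2\le(1-\frac h{4T})d^2$. This proves (6) when $d\le R$. The case $d>R$ follows from the intermediate point argument of Section 5.2. ∎

## 6. Conclusions

We proved that a small random constant input can replace local strong contraction, in any norm and at a cost polynomial in the dimension. Linear-exponential convergence therefore holds for almost every input at which a damped system has an equilibrium. For the PFCN, slightly heterogeneous thresholds give polynomial rates and entrainment for every dictionary. As usual in smoothed analysis, the limit is the solution of the perturbed problem.

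Two questions remain open. The best constant in Theorem 3.1 lies between $n$ and $O(n^5\log(2n))$, and we have not determined its order. Also, our entrainment result covers only Euclidean norms and periodic forcing.

## Appendix A. Norms and Determinants

The following lemma is related to Schäffer's inequality between norms and determinants [19].

**Lemma A.1.** Let $M\in\mathbb R^{n\times n}$ satisfy $\|Mv\|\le\|Mv+\gamma(v-Mv)\|$ for all $v$ and all $\gamma\ge0$. Then $|\det(I-M)|\le1$, and
$$\|M\|\le\frac{8n}s\det(I+sM)\quad\text{for all }s>0.$$

*Proof.* For $t>0$, the choice $\gamma=1/t$ gives $\|tMv\|\le\|v+(t-1)Mv\|$. So $I+(t-1)M$ is invertible, and $N_t:=tM(I+(t-1)M)^{-1}$ has norm at most $1$. Every eigenvalue $\nu$ of $M$ therefore satisfies $|t\nu|\le|1-\nu+t\nu|$. Squaring and letting $t\to\infty$ gives $\operatorname{Re}\nu\ge|\nu|^2$. Hence $|1-\nu|\le1$, which proves the first claim.

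The eigenvalues of $M$, and those of $N_t$ for $t\ge1$, have nonnegative real parts. Pairing conjugate eigenvalues shows that the polynomials
$$\chi(r):=\det(I+rM)\qquad\text{and}\qquad\det(I+rN_t)=\sum_{k=0}^ne_kr^k$$
have nonnegative coefficients. In particular, $\chi$ is convex and nondecreasing on $[0,\infty)$, with $\chi(0)=1$.

Take $t=s/(4\chi(s))$. We must show that $\|M\|\le2n/t$. If $t<1$, this follows from $\|M\|\le1$. If $t\ge1$, convexity gives
$$\sum_{k=0}^ne_k=\frac{\chi(2t-1)}{\chi(t-1)}\le\chi(2t)\le1+\frac{2t}s\chi(s)=\frac32.$$
By the Cayley–Hamilton theorem, $\|N_t^n\|\le\sum_{k\ge1}e_k\le\frac12$. Hence $\sum_{k\ge0}\|N_t^k\|\le2n$. Solving the definition of $N_t$ for $M$ gives $tM=\sum_{k\ge0}(1-1/t)^kN_t^{k+1}$, so $\|M\|\le2n/t$. ∎

## Appendix B. A Maximal Inequality

We adapt the covering argument of Stein and Strömberg [20]; see also [21].

**Lemma B.1.** For integrable $w\ge0$ and $\alpha>0$, the maximal function in (12) satisfies
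$$\operatorname{vol}\{\mathcal Mw>\alpha\}\le\frac{4\log_2(8n)}\alpha\int w.$$

*Proof.* Let $k_j$ and $\tilde k_j$ be the averages over $r\in[2^{j-1},2^j]$ of
$$\frac{\mathbf 1_{B(0,r)}}{\operatorname{vol}B(0,r)}\qquad\text{and}\qquad\frac{\mathbf 1_{B(0,(1+1/n)r)}}{\operatorname{vol}B(0,r)},$$
respectively. These kernels are even, $\int k_j=1$, $\int\tilde k_j\le e$, and $\mathcal Mw=\sup_jk_j*w$. Put $q=\lceil\log_2(2n)\rceil$. By the triangle inequality,
$$k_i(z-\cdot)\le\tilde k_i(y-\cdot)\quad\text{whenever }\|z-y\|\le2^j\text{ and }i\ge j+q. \tag{16}$$

Let $E_j=\{k_j*w>\alpha\}$. It suffices to bound $\operatorname{vol}\bigcup_jE_j$ for indices in a finite range. Starting from the largest index, define
$$F_j=\Big\{y\in E_j:\ \sum_{i\ge j+q}(\tilde k_i*\mathbf 1_{F_i})(y)\le1\Big\}.$$

We claim that $\Gamma:=\sum_ik_i*\mathbf 1_{F_i}\le q+1$. Given $z$ with $\Gamma(z)>0$, let $j$ be the smallest index with a nonzero term. There is $y\in F_j$ with $\|z-y\|\le2^j$. By (16), the terms with $i\ge j+q$ sum to at most $1$. At most $q$ other terms are nonzero, and each is at most $1$. This proves the claim, and hence
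$$\alpha\sum_j\operatorname{vol}F_j\le\sum_j\int_{F_j}k_j*w=\int w\,\Gamma\le(q+1)\int w.$$

On $\bigcup_jE_j\setminus\bigcup_jF_j$ we have $\sum_i\tilde k_i*\mathbf 1_{F_i}>1$, so this set has volume at most $e\sum_i\operatorname{vol}F_i$. The lemma follows, since $(1+e)(q+1)\le4\log_2(8n)$. ∎

## Appendix C. Dilating a Union of Balls

The next lemma is a form of Kneser's inequality for parallel sets [22].

**Lemma C.1.** For any family of open balls and any $a\ge1$,
$$\operatorname{vol}\bigcup_iB(x_i,ar_i)\le a^n\operatorname{vol}\bigcup_iB(x_i,r_i).$$

*Proof.* By passing to a countable subcover and taking a monotone limit, we may assume the family is finite. Let $V_i$ be the set of points $y$ for which $i$ is the first index minimizing $\|y-x_i\|-ar_i$. The sets $V_i$ are disjoint, and the sets $V_i\cap B(x_i,ar_i)$ partition the union on the left.

Moving $y\in V_i$ a distance $t$ toward $x_i$ decreases $\|y-x_i\|$ by $t$ and every other distance by at most $t$. So the point stays in $V_i$. Hence $y\mapsto x_i+(y-x_i)/a$ maps $V_i\cap B(x_i,ar_i)$ into $V_i\cap B(x_i,r_i)$. This map multiplies volume by $a^{-n}$, and summing over $i$ gives the result. ∎
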